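# Subsmooth suprema and infinite optimization problems without compactness or Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the supremum of an arbitrary family of proper lower semicontinuous functions on a Banach space. At each point of its domain, the Clarke subdifferential is shown to lie in a set built from nearby linearizations of the members of the family. Equality holds if the family is subsmooth at that point, uniformly in the index. This extends a formula of Zheng and Ng to families with no compactness, continuity or Lipschitz property. For infinite optimization problems whose data are subsmooth at a feasible point, we deduce dual and primal characterizations of weak sharp minimality that give the exact modulus. For finite-valued subsmooth data, the characterization by nearest points holds in reflexive Kadec–Klee spaces. It fails in every nonreflexive space, and it fails in every infinite dimensional reflexive space after a suitable, arbitrarily small change of the norm.

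**Keywords** Subsmoothness · Supremum function · Infinite optimization · Weak sharp minima · Nearest points

**Mathematics Subject Classification** 90C34 · 49J52 · 90C30 · 46B20

## 1 Introduction

A system of inequalities $\phi_y(x)\le 0$, $y\in Y$, can be written as a single inequality for the function

$$\Phi(x):=\sup\{\phi_y(x):\ y\in Y\}.\tag{1.1}$$

We consider two questions about it. The first is how to compute the Clarke subdifferential $\partial\Phi$ from the subdifferentials of the functions $\phi_y$. The second is how to recognize the weak sharp minima of the problem

$$\min f(x)\quad\text{subject to }\ \phi_y(x)\le0\ \ \forall y\in Y\ \text{ and }\ x\in A.\tag{OP}$$

Our standing assumptions are the following:

- $X$ is a real Banach space and $A\subset X$ is closed;
- $Y$ is any nonempty set;
- $f$ and all $\phi_y$ are proper lower semicontinuous functions from $X$ to $\mathbb R\cup\{+\infty\}$.

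For convex functions the first question goes back to Valadier [21]. Exact formulas for arbitrary convex families were found by Hantoute, López and Zălinescu [10] and developed in [5,7,8,19].

Outside convexity, Zheng and Ng [27] adapted the subsmoothness of Aussel, Daniilidis and Thibault [1] to function families. They proved that

$$\partial\Phi(a)=\overline{\rm co}^{w^*}\bigcup_{y\in Y(a)}\partial\phi_y(a),\qquad Y(a):=\{y\in Y:\phi_y(a)=\Phi(a)\},\tag{1.2}$$

when $Y$ is compact, $(x,y)\mapsto\phi_y(x)$ is continuous, and the family is subsmooth and locally Lipschitz at $a$. Mordukhovich and Nghia [16] treated uniformly Lipschitz families with arbitrary index sets. For lower semicontinuous families on Asplund spaces, Pérez-Aros [18] obtained upper estimates of the Fréchet and limiting subdifferentials.

In Sect. 3 we keep only the subsmoothness assumption. If $\Phi(a)$ is finite and the family is subsmooth at $a$, we prove that

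$$\partial\Phi(a)=\bigcap_{\kappa>0}{\rm cl}^{w^*}\left\{\sum_i\lambda_iu_i^*:\ \begin{array}{l}y_i\in Y,\ \ \|u_i-a\|<\kappa,\ \ u_i^*\in\partial\phi_{y_i}(u_i),\\[2pt] \sum_i\lambda_i\big(\phi_{y_i}(u_i)+\langle u_i^*,a-u_i\rangle\big)\ge\Phi(a)-\kappa\end{array}\right\},\tag{1.3}$$

where the sums are finite convex combinations. The inclusion $\subset$ holds even without subsmoothness. We derive from (1.3) a formula with almost active indices only. We also derive (1.2) for subsmooth families when $Y$ is compact, $\Phi$ is finite near $a$, and $\phi_y(x)$ is upper semicontinuous in $y$.

Weak sharp minima have been studied extensively; see [4,28]. For subsmooth problems on Banach spaces, [27] gives a sufficient condition and a different necessary condition. Its characterizations of weak sharp minima [27, Theorems 5.3 and 5.4] are confined to finite dimensional Euclidean spaces. Related characterizations are known for subsmooth generalized equations in Asplund spaces [11] and for composite-convex inequalities [22,23].

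In Sect. 4 we characterize the weak sharp minima of (OP), with the exact modulus, in any Banach space. The data need only be subsmooth at the reference point. If they are also subsmooth at nearby feasible points with the same objective value, the conditions of [27] involving Clarke normals and tangent cones become characterizations as well.

Section 5 concerns the condition of [27] that uses nearest points. For finite-valued subsmooth data, it is a characterization under some equivalent norm exactly when $X$ is reflexive, and under all equivalent norms exactly when $\dim X<\infty$. The proof produces a nonempty proper closed subset of a reflexive space in which no outside point has a nearest point. The existence of such a set is a question going back to Borwein and Fitzpatrick [3]; see also [2].

## 2 Preliminaries

We write $B_X$ and $B_{X^*}$ for the closed unit balls and $B(a,\delta)$ for an open ball. For a closed set $\Omega$ and $u\in\Omega$, the symbols $T_c(\Omega,u)$, $T(\Omega,u)$, $N(\Omega,u)$ and $\hat N(\Omega,u)$ denote the Clarke tangent cone, the contingent cone, the Clarke normal cone and the Fréchet normal cone [6,15]. For a set that is not closed, they refer to its closure.

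Let $\phi$ be proper and lower semicontinuous, and let $a\in{\rm dom}\,\phi$. Put

$$\phi^\circ(a;h):=\lim_{\varepsilon\downarrow0}\ \limsup_{z\to a,\ \phi(z)\to\phi(a),\ t\downarrow0}\ \inf_{\|w-h\|\le\varepsilon}\frac{\phi(z+tw)-\phi(z)}t .$$

The Clarke subdifferential is $\partial\phi(a):=\{x^*:\langle x^*,h\rangle\le\phi^\circ(a;h)\ \forall h\in X\}$. It contains the Fréchet subdifferential $\hat\partial\phi(a)$. Outside ${\rm dom}\,\phi$ both are empty.

For $d_\Omega:=d(\cdot,\Omega)$ and $u\in\Omega$, set $d^-_\Omega(u;h):=\liminf_{t\downarrow0}d_\Omega(u+th)/t$. We use the standard relations

$$\hat N(\Omega,u)\cap B_{X^*}\subset\partial d_\Omega(u)\subset N(\Omega,u)\cap B_{X^*},\qquad T_c(\Omega,u)=\{h:d_\Omega^\circ(u;h)=0\},\tag{2.1}$$

$$0\le d_\Omega^-(u;h)\le\min\{d^\circ_\Omega(u;h),\ d(h,T(\Omega,u))\}.\tag{2.2}$$

The support functions of $\partial d_\Omega(u)$ and $N(\Omega,u)\cap B_{X^*}$ are $d^\circ_\Omega(u;\cdot)$ and $d(\cdot,T_c(\Omega,u))$, respectively.

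The first lemma is Zagrodny's mean value theorem [24] (see also [25, Theorem 3.2.5]). The second is in [6].

**Lemma 2.1** *Let $\phi$ be proper and lower semicontinuous, $p\in{\rm dom}\,\phi$ and $q\ne p$. Let $\rho\le\phi(q)$ be a real number. Then there are $c\in[p,q)$, $u_n\to c$ and $u_n^*\in\partial\phi(u_n)$ such that*

$$\liminf_n\langle u_n^*,c-u_n\rangle\ge0\quad\text{and}\quad\liminf_n\langle u_n^*,q-p\rangle\ge\rho-\phi(p).$$

**Lemma 2.2** *If $\phi$ is proper, lower semicontinuous and finite at $a$, and $\psi$ is Lipschitz near $a$, then $\partial(\phi+\psi)(a)\subset\partial\phi(a)+\partial\psi(a)$.*

Part (b) of the next lemma is the approximate projection theorem [26, Theorem 3.1]. Part (a) is a primal variant of it.

**Lemma 2.3** *Let $\Omega$ be closed and nonempty, $x\notin\Omega$ and $\gamma\in(0,1)$.*

(a) *There is $u\in\Omega$ with $\gamma\|x-u\|<d_\Omega(x)$ and $d^-_\Omega(u;x-u)\ge\gamma\|x-u\|$.*

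(b) *If $X$ is an Asplund space, there are $u\in\Omega$ and $u^*\in\hat N(\Omega,u)$ with $\|u^*\|=1$ and $\gamma\|x-u\|<\min\{d_\Omega(x),\langle u^*,x-u\rangle\}$.*

*Proof of* (a). Choose $\theta>0$ with $\gamma=(1-\theta)/(1+\theta)$. Ekeland's principle gives $u\in\Omega$ such that $\gamma\|x-u\|<d_\Omega(x)$ and $\|x-u\|\le\|x-s\|+\theta\|s-u\|$ for all $s\in\Omega$. Let $h:=x-u$, $t\in(0,1)$, $s\in\Omega$ and $e:=\|u+th-s\|$. Then

$$\|h\|\le(1-t)\|h\|+e+\theta(e+t\|h\|).$$

Hence $e\ge\gamma t\|h\|$. ∎

Finally, $A$ is *subsmooth* at $a\in A$ [1] exactly when for every $\varepsilon>0$ there is $\delta>0$ such that

$$\langle u^*,x-u\rangle\le d_A(x)+\varepsilon\|x-u\|\tag{2.3}$$

for all $x\in B(a,\delta)$, $u\in A\cap B(a,\delta)$ and $u^*\in N(A,u)\cap B_{X^*}$; see [26, Proposition 2.1].

## 3 Suprema of arbitrary subsmooth families

A *cut* of $\phi$ at $u$ is an affine function $\ell(x)=\phi(u)+\langle u^*,x-u\rangle$ with $u^*\in\partial\phi(u)$. We write $\nabla\ell$ for the linear part of an affine function $\ell$. In these terms, [27, Definition 3.1] reads as follows.

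**Definition 3.1** The family $\{\phi_y\}$ is *subsmooth at $a$* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$\ell(x)\le\phi_y(x)+\varepsilon\|x-u\|\tag{3.1}$$

for all $y\in Y$, all $x,u\in B(a,\delta)$ and every cut $\ell$ of $\phi_y$ at $u$. A single function is subsmooth at $a$ if the family consisting of it is.

For example, take $\phi_y=\psi_y+\theta_y$, where the $\psi_y$ are arbitrary proper lower semicontinuous convex functions and the $\theta_y$ are $C^1$ with derivatives equicontinuous at $a$. This family is subsmooth at $a$.

The next lemma is the main tool. It says that an epigraph is locally star-shaped with respect to any point lying above all nearby cuts. This property passes to sums and to arbitrary suprema. For related uses of the mean value theorem, see [12].

**Lemma 3.1** *Let $\phi$ be proper and lower semicontinuous, let $U$ be open and convex, and let $z\in U\cap{\rm dom}\,\phi$, $b,h\in X$ and $\beta\in\mathbb R$.*

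(a) *If $\ell(b)\le\beta$ for every cut $\ell$ of $\phi$ at a point of $U$, then*
$$\phi(z+t(b-z))\le(1-t)\phi(z)+t\beta$$
*whenever $t\in[0,1)$ and $z+t(b-z)\in U$.*

(b) *If $\langle\nabla\ell,h\rangle\le\beta$ for every such cut, then $\phi(z+th)\le\phi(z)+t\beta$ whenever $t\ge0$ and $z+th\in U$.*

*Proof* We may assume $t>0$, $b\ne z$ and $h\neq0$. For the last two, pass to the function $(x,\tau)\mapsto\phi(x)$ on $X\times\mathbb R$, whose subdifferential is $\partial\phi(x)\times\{0\}$, and use $U\times\mathbb R$, $(z,0)$, $(b,1)$ and $(h,1)$. Part (b) then follows from the second inequality in Lemma 2.1.

For (a), put

$$v:=b-z,\qquad\psi(s):=\phi(z+sv),\qquad w(s):=\frac{\psi(s)-\beta}{1-s}\qquad(0\le s\le t).$$

Let $0\le s<s'\le t$ with $\psi(s)<\infty$, and let $\rho\le\psi(s')$ be real. Apply Lemma 2.1 to $p=z+sv$ and $q=z+s'v$, and write $c=z+\sigma v$ with $\sigma\in[s,s')$. For large $n$ we have $u_n\in U$, so

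$$\beta\ge\phi(u_n)+\langle u_n^*,c-u_n\rangle+(1-\sigma)\langle u_n^*,v\rangle.$$

Taking lower limits gives

$$\frac{\rho-\psi(s)}{s'-s}\le-w(\sigma)\le-\min_{[s,s']}w.$$

The minimum exists because $w$ is lower semicontinuous. Since $\rho\le\psi(s')$ was arbitrary, $\psi(s')$ is finite. In particular, $\psi$ is finite on $[0,t]$. Taking $\rho=\psi(s')$ and rearranging, we obtain

$$(1-s')\,\frac{w(s')-w(s)}{s'-s}\le w(s)-\min_{[s,s']}w.$$

The right side tends to $0$ as $s'\downarrow s$. So the upper right Dini derivative of $w$ is nonpositive on $[0,t)$.

For $\theta>0$, the set $\{s\in[0,t]:w(s)\le w(0)+\theta s\}$ is closed and contains $0$. By the bound on the Dini derivative, its largest element is $t$. Hence $w(t)\le w(0)$, which is (a). ∎

Taking $b=z=a$ in (a) shows that, for $a\in{\rm dom}\,\phi$ and $\kappa>0$,

$$\sup\{\ell(a):\ \ell\text{ is a cut of }\phi\text{ at a point of }B(a,\kappa)\}\ge\phi(a).\tag{3.2}$$

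In particular, such cuts exist.

With Sect. 4 in mind, we state the main theorem for $g:=f+\Phi$. Let $a\in{\rm dom}\,g$. Let $\mathcal F_\kappa(a)$ be the set of cuts of $f$ at points of $B(a,\kappa)$, and let $\mathcal L_\kappa(a)$ be the set of cuts of all the $\phi_y$ at points of that ball. Define

$$C(a):=\bigcap_{\kappa>0}{\rm cl}^{w^*}\big\{\nabla\ell:\ \ell\in{\rm co}\,\mathcal F_\kappa(a)+{\rm co}\,\mathcal L_\kappa(a),\ \ \ell(a)\ge g(a)-\kappa\big\}.\tag{3.3}$$

For $f=0$ this is the right side of (1.3).

**Theorem 3.1** *Let $g=f+\Phi$ and $a\in{\rm dom}\,g$. Then*

$$\partial g(a)\subset C(a).\tag{3.4}$$

*Suppose further that $f$ and $\{\phi_y\}$ are subsmooth at $a$. Then for every $\varepsilon>0$ there is $\delta>0$ such that*

$$\langle x^*,x-u\rangle\le g(x)-g(u)+\varepsilon\|x-u\|\tag{3.5}$$

*for all $x\in B(a,\delta)$, $u\in B(a,\delta)\cap{\rm dom}\,g$ and $x^*\in C(u)$. Consequently, $g$ is subsmooth at $a$ and*

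$$\partial g(a)=\hat\partial g(a)=C(a).$$

*Proof* Fix $x^*\in\partial g(a)$ and $\kappa>0$. Put $\mathcal M:={\rm co}\,\mathcal F_\kappa(a)+{\rm co}\,\mathcal L_\kappa(a)$ and

$$W:=\{(\nabla\ell,\alpha):\ \ell\in\mathcal M,\ \alpha\le\ell(a)\}.$$

This set is convex, and it is nonempty by (3.2). To prove (3.4), it suffices to show that $(x^*,g(a))$ lies in its weak\* closure. Otherwise, separation gives $h\in X$ and $\mu\in\mathbb R$ with

$$\sup_{(z^*,\alpha)\in W}\big(\langle z^*,h\rangle+\mu\alpha\big)<\langle x^*,h\rangle+\mu g(a).\tag{3.6}$$

Since $\alpha$ can be decreased without bound, $\mu\ge0$.

*Case $\mu>0$.* Let $b:=a+h/\mu$. Let $\beta_1$ and $\beta_2$ be the suprema of $\ell(b)$ over $\mathcal F_\kappa(a)$ and $\mathcal L_\kappa(a)$, respectively. By (3.6),

$$\beta_1+\beta_2<g(a)+\langle x^*,b-a\rangle.$$

Both numbers are therefore finite. Apply Lemma 3.1(a) to $f$ with $\beta_1$ and to each $\phi_y$ with $\beta_2$. Taking the supremum over $y$ and adding, we get

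$$g(z+t(b-z))-g(z)\le t\,(\beta_1+\beta_2-g(z))$$

for all $z\in B(a,\kappa/2)\cap{\rm dom}\,g$ and all small $t>0$, uniformly in $z$. Since $b-z\to b-a$ as $z\to a$, it follows that

$$g^\circ(a;b-a)\le\beta_1+\beta_2-g(a)<\langle x^*,b-a\rangle.$$

This contradicts $x^*\in\partial g(a)$.

*Case $\mu=0$.* Let $\beta_1$ and $\beta_2$ be the suprema of $\langle\nabla\ell,h\rangle$ over the same two sets. They are finite, and $\beta_1+\beta_2<\langle x^*,h\rangle$. Lemma 3.1(b) gives $g(z+th)-g(z)\le t(\beta_1+\beta_2)$ for $z\in B(a,\kappa/2)\cap{\rm dom}\,g$ and small $t>0$. Thus $g^\circ(a;h)<\langle x^*,h\rangle$, again a contradiction. This proves (3.4).

Now assume subsmoothness. Choose $\delta$ so that (3.1) holds with $\varepsilon/2$ for $f$ and for all $\phi_y$. Let $x,u$ be as in (3.5), and let $B(u,\kappa)\subset B(a,\delta)$. Every $\ell\in{\rm co}\,\mathcal F_\kappa(u)+{\rm co}\,\mathcal L_\kappa(u)$ satisfies $\ell(x)\le g(x)+\varepsilon(\|x-u\|+\kappa)$. If also $\ell(u)\ge g(u)-\kappa$, then

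$$\langle\nabla\ell,x-u\rangle\le g(x)-g(u)+\varepsilon\|x-u\|+(1+\varepsilon)\kappa.$$

Passing to the weak\* closure and letting $\kappa\downarrow0$ proves (3.5). Together with (3.4), applied at $u$, this shows that $g$ is subsmooth at $a$. With $u=a$, it gives $C(a)\subset\hat\partial g(a)\subset\partial g(a)$. ∎

Indices that are far from active can contribute to (1.3). For instance, let $\phi_0=0$ and $\phi_n(x)=nx-1$ on $\mathbb R$ for $n\ge1$. Then $\partial\Phi(0)=[0,\infty)$, although only $\phi_0$ is close to active. We next show that normals to the domain account for all such contributions.

Suppose the family is subsmooth at $a\in{\rm dom}\,\Phi$. Let $\delta_0$ correspond to $\varepsilon=1$ in (3.1), and put $\Omega:={\rm dom}\,\Phi\cap B(a,\delta_0)$. Every $\ell\in\mathcal L_{\delta_0}(a)$ satisfies $\ell\le\Phi+2\delta_0$ on $\Omega$. By Lemma 3.1(a),

$$\Phi((1-t)z+tb)\le(1-t)\Phi(z)+t(\Phi(b)+2\delta_0)\qquad(z,b\in\Omega,\ 0\le t<1).\tag{3.7}$$

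In particular, $\Omega$ is convex. Set

$$V_\kappa(a):=\{\nabla\ell:\ \ell\in\mathcal L_\kappa(a),\ \ell(a)\ge\Phi(a)-\kappa\}.$$

This set is nonempty by (3.2). For $\kappa<\delta_0$, it involves only indices with $\phi_y(a)\ge\Phi(a)-2\kappa$.

**Theorem 3.2** *Let $\{\phi_y\}$ be subsmooth at $a\in{\rm dom}\,\Phi$. Then*

$$\partial\Phi(a)=\bigcap_{\kappa>0}\ \bigcap_L\ \overline{\rm co}^{w^*}\big(V_\kappa(a)+N(L\cap\Omega,a)\big),\tag{3.8}$$

*where $L$ ranges over the finite dimensional subspaces containing $a$. If $\Phi$ is finite near $a$, then*

$$\partial\Phi(a)=\bigcap_{\kappa>0}\overline{\rm co}^{w^*}V_\kappa(a).\tag{3.9}$$

*Proof* It suffices to consider $\kappa<\delta_0$. Let $s_\kappa$ be the support function of $V_\kappa(a)$, and let $x^*\in\partial\Phi(a)$. We claim that

$$\langle x^*,x-a\rangle\le s_\kappa(x-a)<\infty\qquad\forall x\in\Omega.\tag{3.10}$$

Put $M:=|\Phi(x)-\Phi(a)|+2\delta_0$. Each $\ell\in\mathcal L_\kappa(a)$ satisfies

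$$\langle\nabla\ell,x-a\rangle\le M+\Phi(a)-\ell(a).$$

Hence $s:=s_\kappa(x-a)$ is finite.

Let $0<\tau<\kappa$. Let $\ell=\sum_i\lambda_i\ell_i$ be a convex combination of elements of $\mathcal L_\tau(a)$ with $\ell(a)\ge\Phi(a)-\tau$. The numbers $\gamma_i:=\Phi(a)-\ell_i(a)$ satisfy $\gamma_i\ge-\tau$ and $\sum_i\lambda_i\gamma_i\le\tau$. For $J:=\{i:\gamma_i>\kappa\}$, it follows that

$$\sum_{i\in J}\lambda_i\gamma_i\le2\tau,\qquad\sum_{i\in J}\lambda_i\le\frac{2\tau}\kappa.$$

Since $\nabla\ell_i\in V_\kappa(a)$ for $i\notin J$,

$$\langle\nabla\ell,x-a\rangle\le s+\frac{2\tau}\kappa(|s|+M)+2\tau.$$

By Theorem 3.1 with $f=0$, the same bound holds for $x^*$. Letting $\tau\downarrow0$ proves (3.10).

Fix $L$. Let $K$ be the cone generated by $(L\cap\Omega)-a$, and let $h_0$ lie in its relative interior. For $h\in{\rm cl}\,K$ and $t\in(0,1)$, we have $(1-t)h+th_0\in K$. By (3.10),

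$$\langle x^*,(1-t)h+th_0\rangle\le(1-t)s_\kappa(h)+ts_\kappa(h_0),$$

and $s_\kappa(h_0)$ is finite. Thus $\langle x^*,h\rangle\le s_\kappa(h)$ on ${\rm cl}\,K$. The support function of $N(L\cap\Omega,a)$ is $0$ on ${\rm cl}\,K$ and $+\infty$ elsewhere. So separation gives the inclusion $\subset$ in (3.8).

Conversely, let $x^*$ belong to the right side of (3.8). Let $\varepsilon,\delta$ be as in (3.1), and let $x\in\Omega\cap B(a,\delta)$. Choosing $L$ to contain $x$, we get for small $\kappa$

$$\langle x^*,x-a\rangle\le s_\kappa(x-a)\le\Phi(x)-\Phi(a)+\varepsilon\|x-a\|+(1+\varepsilon)\kappa.$$

Hence $x^*\in\hat\partial\Phi(a)\subset\partial\Phi(a)$.

If $\Phi$ is finite near $a$, then (3.10) covers every direction and gives $\subset$ in (3.9). The opposite inclusion follows from (3.8). ∎

The following fact is known for approximately convex functions [17,20]. We include its short proof.

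**Lemma 3.2** *A proper lower semicontinuous function $\phi$ that is finite near $a$ and subsmooth at $a$ is Lipschitz near $a$.*

*Proof* Use (3.7) for the family $\{\phi\}$, with $\delta_0$ so small that $\Omega=B(a,\delta_0)$. By Baire's theorem, $\phi$ is bounded above on some ball $B(x_0,\rho)\subset\Omega$. Taking $b=2a-x_0$ and $t=1/2$ in (3.7) shows that $\phi$ is bounded above near $a$. It is bounded below near $a$ by lower semicontinuity.

So $|\phi|\le M$ on some ball $B(a,2\rho')\subset\Omega$. By (3.1), all subgradients at points of $B(a,\rho')$ have norm at most $2M/\rho'+1$. Now apply Lemma 3.1(b). ∎

**Theorem 3.3** *Let $\{\phi_y\}$ be subsmooth at $a$, and let $\Phi$ be finite near $a$. Suppose that $Y$ is compact and that $y\mapsto\phi_y(x)$ is upper semicontinuous for each $x$ near $a$. Then* (1.2) *holds.*

*Proof* For $y\in Y(a)$ we have $\partial\phi_y(a)\subset V_\kappa(a)$ for all $\kappa$. So (3.9) gives the inclusion $\supset$.

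Let $x^*\in\partial\Phi(a)$ and $h\in X$. By (3.9), there are $y_n\in Y$ and cuts $\ell_n$ of $\phi_{y_n}$ at points of $B(a,1/n)$ such that

$$\ell_n(a)\ge\Phi(a)-1/n,\qquad\langle\nabla\ell_n,h\rangle\ge\langle x^*,h\rangle-1/n.$$

Let $y$ be a cluster point of $(y_n)$, and let $\varepsilon>0$. By (3.1) and upper semicontinuity, for all small $t\ge0$,

$$\phi_y(a+th)\ge\liminf_n\phi_{y_n}(a+th)\ge\Phi(a)+t\langle x^*,h\rangle-\varepsilon t\|h\|.$$

The case $t=0$ shows that $y\in Y(a)$. By Lemma 3.2, $\phi_y$ is Lipschitz near $a$. Therefore

$$\langle x^*,h\rangle\le\phi_y^\circ(a;h)=\max\{\langle u^*,h\rangle:u^*\in\partial\phi_y(a)\}.$$

Separation gives the inclusion $\subset$. ∎

*Remark* Theorem 3.3 is the formula of [27, Theorem 3.1] with the Lipschitz hypothesis removed and joint continuity weakened to separate semicontinuity. For convex data, formulas of type (3.8) are due to [8,10]. Convex formulas with weighted combinations, and with an added function $f$, appear in [19] and [7]. Subsmoothness cannot simply be dropped from the equality in Theorem 3.1. Indeed, for $f=0$ and the family $\{0,-|x|\}$ on $\mathbb R$, we have $\partial\Phi(0)=\{0\}$ and $C(0)=[-1,1]$.

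## 4 Infinite optimization problems with subsmooth data

Let $Z$ be the feasible set of (OP), which is closed. Fix $\bar x\in Z\cap{\rm dom}\,f$ and put

$$S:=\{x\in Z:f(x)=f(\bar x)\},\qquad r(x):=f(x)-f(\bar x)+\Phi_+(x)+d_A(x),$$

where $\Phi_+:=\max\{\Phi,0\}$. Following [27], we call $\bar x$ a *weak sharp minimum* if, for some $\eta>0$,

$$\eta\,d_S(x)\le r(x)\quad\text{for all }x\text{ near }\bar x.\tag{WM$_\eta$}$$

The supremum of these $\eta$ is the *modulus*. We call $\bar x$ a *sharp minimum* if the same inequality holds with $\|x-\bar x\|$ in place of $d_S(x)$. We say that *the data are subsmooth at $a$* if $f$, $\{\phi_y\}$ and $A$ are.

The function $\Phi_+$ is the supremum of the family obtained by adjoining the zero function. This enlargement preserves subsmoothness. For $u\in S$, let $C_+(u)$ be the set (3.3) for $f$ and the enlarged family. Define

$$D(u):=C_+(u)+N(A,u)\cap B_{X^*},\qquad\sigma_u(h):=\sup\{\langle x^*,h\rangle:x^*\in D(u)\}.$$

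The set $D(u)$ is convex and weak\* closed.

These objects reduce to those of [27] in the setting of that paper. Indeed, suppose that $f$ is subsmooth at $u$ and that the hypotheses of Theorem 3.3 hold at $u$. By Theorem 3.1 and Lemmas 2.2 and 3.2,

$$C_+(u)=\partial(f+\Phi_+)(u)\subset\partial f(u)+\partial\Phi_+(u)=\hat\partial f(u)+\hat\partial\Phi_+(u)\subset\hat\partial(f+\Phi_+)(u)=C_+(u).$$

With $Y_0(u):=\{y:\phi_y(u)=0\}$, Theorem 3.3 for the enlarged family then gives

$$D(u)=\partial f(u)+[0,1]\,\overline{\rm co}^{w^*}\bigcup_{y\in Y_0(u)}\partial\phi_y(u)+N(A,u)\cap B_{X^*}.\tag{4.1}$$

The middle term is read as $\{0\}$ if $Y_0(u)$ is empty.

**Lemma 4.1** *Let the data be subsmooth at $a\in S$. For every $\varepsilon>0$ there is $\delta>0$ such that*

$$\sigma_u(x-u)\le r(x)+\varepsilon\|x-u\|\qquad\forall x\in B(a,\delta),\ u\in S\cap B(a,\delta).\tag{4.2}$$

*Proof* Add (2.3) to the estimate (3.5) for $f+\Phi_+$, each with $\varepsilon/2$. Then use $f(u)+\Phi_+(u)=f(\bar x)$. ∎

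**Theorem 4.1** *Let the data be subsmooth at $\bar x$. For $\eta>0$, consider the following conditions, each required for all $u\in S$ near $\bar x$:*

(i) $\eta\,\partial d_S(u)\subset D(u)$;

(ii) $\eta\,d_S^-(u;h)\le\sigma_u(h)$ *for all $h\in X$;*

(iii) $\hat N(S,u)\cap\eta B_{X^*}\subset D(u)$.

*Then* (WM$_\eta$) *implies all three. Each of* (i) *and* (ii) *implies* (WM$_{\eta'}$) *for every $\eta'\in(0,\eta)$. So does* (iii) *if $X$ is an Asplund space.*

*In particular, $\bar x$ is a weak sharp minimum if and only if* (i) *holds for some $\eta>0$, and the modulus is then the supremum of such $\eta$. The same is true of* (ii).

*Proof* Assume (WM$_\eta$), and let $u\in S$ lie in an open ball about $\bar x$ on which it holds. Given $x\in X$ and $t>0$, choose $z\in S$ with $\|x-z\|\le d_S(x)+t^2$. Then $d_S(x+th)-d_S(x)\le d_S(z+th)+t^2$. Hence

$$d_S^\circ(u;h)=\limsup_{S\ni z\to u,\ t\downarrow0}\frac{d_S(z+th)}t.$$

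Note that $r=0$ on $S$. For $z\in S$ near $u$, small $t>0$ and $\|w-h\|\le\varepsilon$, we therefore have

$$\frac{r(z+tw)-r(z)}t\ge\eta\,\frac{d_S(z+th)}t-\eta\varepsilon.$$

Thus $r^\circ(u;\cdot)\ge\eta\,d_S^\circ(u;\cdot)$. By Lemma 2.2, (2.1) and (3.4),

$$\eta\,\partial d_S(u)\subset\partial r(u)\subset\partial(f+\Phi_+)(u)+\partial d_A(u)\subset D(u).$$

Here it matters that (3.4) requires no subsmoothness at $u$. This proves (i). By (2.1) and (2.2), (i) implies (ii) and (iii).

Conversely, assume (ii), or assume (iii) with $X$ an Asplund space. In both cases $\sigma_u\ge0$ for $u\in S$ near $\bar x$. Fix $\varepsilon\in(0,\eta)$. Choose $\delta$ so that the assumed condition and (4.2) hold on $B(\bar x,\delta)$.

We first check that $({\rm cl}\,S)\cap B(\bar x,\delta)\subset S$. Let $u_n\in S$ converge to $u\in B(\bar x,\delta)$. Then $u\in Z$ and $f(u)\le f(\bar x)$. Moreover, for large $n$,

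$$0\le\sigma_{u_n}(u-u_n)\le f(u)-f(\bar x)+\varepsilon\|u-u_n\|.$$

Hence $f(u)=f(\bar x)$ and $u\in S$.

Now let $x\in B(\bar x,\delta/3)\setminus S$ and $\max\{1/2,\varepsilon/\eta\}<\gamma<1$. Apply Lemma 2.3 to ${\rm cl}\,S$, using part (a) under (ii) and part (b) under (iii). The resulting point $u$ satisfies $\|u-\bar x\|\le3\|x-\bar x\|<\delta$, so it belongs to $S$. In either case,

$$\eta\gamma\|x-u\|\le\sigma_u(x-u)\le r(x)+\varepsilon\|x-u\|.$$

Therefore $(\eta\gamma-\varepsilon)d_S(x)\le r(x)$. Letting $\gamma\uparrow1$ gives (WM$_{\eta-\varepsilon}$). ∎

**Corollary 4.1** *Let the data be subsmooth at $\bar x$. Then $\bar x$ is a sharp minimum if and only if $\eta B_{X^*}\subset D(\bar x)$ for some $\eta>0$.*

*Proof* A sharp minimum is isolated in $S$. Hence $\partial d_S(\bar x)=B_{X^*}$, and Theorem 4.1 gives the inclusion. Conversely, the inclusion and (4.2) with $\varepsilon=\eta/2$ give $\frac\eta2\|x-\bar x\|\le r(x)$ near $\bar x$. ∎

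Under a stronger hypothesis, the distance function can be replaced by cones.

**Theorem 4.2** *Let the data be subsmooth at every point of $S$ near $\bar x$. For $\eta>0$, consider the following conditions, each required for all $u\in S$ near $\bar x$:*

(iv) $N(S,u)\cap\eta B_{X^*}\subset D(u)$;

(v) $\eta\,d(h,T_c(S,u))\le\sigma_u(h)$ *for all $h\in X$;*

(vi) $\eta\,d(h,T(S,u))\le\sigma_u(h)$ *for all $h\in X$.*

*Then* (WM$_\eta$) *implies each of them, and each of them implies* (WM$_{\eta'}$) *for every $\eta'\in(0,\eta)$.*

*Proof* Comparing support functions shows that (iv) and (v) are equivalent. Condition (v) implies (vi), and (vi) implies (ii) by (2.2). By Theorem 4.1, it remains to deduce (v) from (i).

Fix $u\in S$ near $\bar x$ and put $q:=d^\circ_S(u;\cdot)$. This function is nonnegative, sublinear and continuous. By (i), $\eta q\le\sigma_u$. Lemma 4.1, applied at $u$, gives

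$$q(s-u)=o(\|s-u\|)\quad\text{as }s\to u\text{ in }S.\tag{4.3}$$

We claim that for all $h\in X$ and $\kappa>0$ there is $h'\in X$ with

$$\|h'-h\|\le q(h)+\kappa\quad\text{and}\quad q(h')\le\kappa.\tag{4.4}$$

For every small $t>0$ there is $s_t\in S$ with $\|u+th-s_t\|<t(q(h)+\kappa)$. The vectors $(s_t-u)/t$ are bounded, so $q((s_t-u)/t)\to0$ by (4.3). For small $t$, such a vector can serve as $h'$.

Starting from $h_0=h$, apply (4.4) repeatedly, with $2^{-n}\kappa$ at step $n\ge1$. We obtain vectors $h_n$ with

$$q(h_n)\le2^{-n}\kappa,\qquad\sum_{n\ge1}\|h_n-h_{n-1}\|\le q(h)+2\kappa.$$

Their limit $k$ satisfies $q(k)=0$, so $k\in T_c(S,u)$ by (2.1). Also $\|k-h\|\le q(h)+2\kappa$. Since $\kappa$ is arbitrary, $d(h,T_c(S,u))\le q(h)$, and (v) follows. ∎

*Remark* In view of (4.1), Theorem 4.2 shows that the sufficient condition of [27, Theorem 4.1] is also necessary, in every Banach space, when the data are subsmooth around $\bar x$.

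Subsmoothness at $\bar x$ alone is not enough for this. Let $k$ be the piecewise linear interpolant of $s^2$ at the points $\pm1/n$, with $k(0)=0$ and $k(s)=s^2$ for $|s|\ge1$. Consider $f(s,t)=|t-k(s)|$ on $\mathbb R^2$, without constraints. It is the maximum of two functions that are strictly differentiable at $0$, so it is subsmooth there. Since $f\ge d_S$, the origin is a weak sharp minimum.

At the corners $u_n=(1/n,1/n^2)$, $n\ge2$, we have $N(S,u_n)=\mathbb R^2$. However, every element of $D(u_n)$ has first coordinate at most $3/n$ in absolute value. So (iv) fails for every $\eta>0$.

## 5 Characterization by nearest points

Let $P_S(x):=\{u\in S:\|x-u\|=d_S(x)\}$. In our notation, the last condition of [27, Theorem 5.4] is

$$\eta\|x-u\|\le\sigma_u(x-u)\quad\text{for all }x\text{ near }\bar x\text{ and all }u\in P_S(x).\tag{P$_\eta$}$$

Whether this condition is sufficient depends on the norm. Recall that a norm is *Kadec–Klee* if weak and norm convergence of sequences agree on its unit sphere. Lau's theorem [14] (see also [3]) states that, for a nonempty closed set in a reflexive space with such a norm, the points having a nearest point in the set are dense.

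**Theorem 5.1** *Let $X$ be reflexive with a Kadec–Klee norm. Let the data be subsmooth at $\bar x$, and let $f$ and $\Phi$ be finite near $\bar x$. Then* (WM$_\eta$) *implies* (P$_\eta$), *and* (P$_\eta$) *implies* (WM$_{\eta'}$) *for every $\eta'\in(0,\eta)$.*

*Proof* If $u\in P_S(x)$, then $\|u-\bar x\|\le2\|x-\bar x\|$ and $d_S^-(u;x-u)=\|x-u\|$. So the first implication follows from Theorem 4.1(ii).

By Theorem 3.1 and Lemma 3.2, $f$ and $\Phi$ are Lipschitz near $\bar x$. Thus $r$ is continuous and $S$ is closed near $\bar x$. By Lau's theorem, $P_S(x)\neq\emptyset$ for a dense set of points $x$ near $\bar x$. Fix $\varepsilon\in(0,\eta)$. For those $x$ that are close enough to $\bar x$, (P$_\eta$) and (4.2) give $(\eta-\varepsilon)d_S(x)\le r(x)$. By continuity, this inequality holds on a neighborhood of $\bar x$. ∎

Konjagin [13] showed that density of the points with nearest points fails without the Kadec–Klee property. To refute the characterization we construct a set in which no outside point at all has a nearest point. As in his example, we use heights that increase to an unattained limit. Here this is done at infinitely many scales.

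**Proposition 5.1** *Let $X$ be an infinite dimensional reflexive space, and let $\varepsilon>0$. There are a norm whose unit ball $K$ satisfies $B_X\subset K\subset(1+\varepsilon)B_X$, and a closed set $E$ with $0$ on its boundary, such that no point of $X\setminus E$ has a nearest point in $E$ for this norm.*

*Proof* Take a normalized basic sequence, and extend its coefficient functionals to a bounded sequence in $X^*$. Pass to a subsequence along which the extensions converge weakly. The limit vanishes on the basic sequence, so we may subtract it. This gives a bounded biorthogonal system $(e_i,e_i^*)_{i\ge0}$ with $\|e_i\|=1$ and $\langle e_i^*,x\rangle\to0$ for every $x\in X$.

Partition $\{1,2,\dots\}$ into infinite sets $I_1,I_2,\dots$, and let $X_k$ be the closed span of $\{e_i:i\in I_k\}$. Define

$$h_k(x):=\sup_{i\in I_k}\Big(1-\frac1i\Big)\min\{1,\,4^k|\langle e_i^*,x\rangle|\},\qquad H:=\sum_{k\ge1}2^{-k}h_k.$$

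For fixed $x$, the terms in the supremum are less than $1$ and tend to $0$. Hence $0\le h_k(x)<1$. Each $h_k$ is Lipschitz, so $H$ is continuous. The set

$$E:=\{x\in X:\langle e_0^*,x\rangle\le H(x)\}$$

is closed and contains $0$. It contains no point $te_0$ with $t>0$, so $0$ is a boundary point.

Let

$$Q:=\Big\{\sum_{k\ge1}\varepsilon2^{-k}q_k:\ q_k\in B_{X_k}\Big\},\qquad K:=B_X+Q.$$

The set $Q$ is convex, symmetric and contained in $\varepsilon B_X$. It is weakly compact, being a continuous image of the product of the weakly compact balls $B_{X_k}$. Thus $K$ is the closed unit ball of a norm, and $B_X\subset K\subset(1+\varepsilon)B_X$.

Suppose that $x\notin E$ has a nearest point $u\in E$ for this norm, at distance $\rho>0$. Write

$$u=x+\rho\Big(b+\sum_j\varepsilon2^{-j}q_j\Big),\qquad b\in B_X,\quad q_j\in B_{X_j}.$$

Choose $k$ so large that $\alpha:=\rho\varepsilon2^{-k}\ge4^{-k}$. Then choose $i\in I_k$ with $1-1/i>h_k(u)$. For at least one choice of sign, the point

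$$u':=u-\alpha q_k\pm\alpha e_i$$

satisfies $|\langle e_i^*,u'\rangle|\ge\alpha$. With this choice, $u'\in x+\rho K$ and $h_k(u')\ge1-1/i>h_k(u)$.

Since $u'-u\in X_k$, the functional $e_0^*$ and all $h_j$ with $j\ne k$ take the same values at $u'$ and $u$. Hence $\langle e_0^*,u'\rangle<H(u')$, so $u'$ is an interior point of $E$. Moving slightly from $u'$ toward $x$ gives a point of $E$ at distance less than $\rho$ from $x$. This is a contradiction. ∎

We regard an unconstrained problem as the case of (OP) with $A=X$ and the single constraint function $\phi\equiv-1$.

**Theorem 5.2** *Suppose that $X$ is nonreflexive, or that $X$ is an infinite dimensional reflexive space equipped with a norm constructed in Proposition 5.1. Then there is a $C^1$ function $f\ge0$ with $f(0)=0$ such that, for the unconstrained problem and $\bar x=0$, condition* (P$_\eta$) *holds for all $\eta>0$, although $0$ is not a weak sharp minimum.*

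*Proof* We first find a $C^1$ function $f\ge0$ whose zero set $S$ has $0$ as a boundary point and satisfies $P_S(x)=\emptyset$ for all $x\notin S$.

If $X$ is nonreflexive, James' theorem provides $x^*\in X^*$ that does not attain its norm. Take $f=\langle x^*,\cdot\rangle^2$.

In the second case, the set $E$ is invariant under translation by $X_0:=\bigcap_{i\ge0}\ker e_i^*$. Let $\pi:X\to X/X_0$ be the quotient map. By reflexivity, the dual of $X/X_0$ is the closed span of the $e_i^*$, which is separable. So $X/X_0$ is separable and has an equivalent norm $|\cdot|$ that is $C^1$ away from $0$ [9]. The complement of $\pi(E)$ is open. Write it as a countable union of open $|\cdot|$-balls with centers $z_n$ and radii $\rho_n\le1$, and put

$$f(x):=\sum_n2^{-n}\rho_n\Big(\max\big\{0,\ 1-|\pi x-z_n|^2/\rho_n^2\big\}\Big)^2.$$

The series and its termwise derivative converge uniformly. Thus $f$ is $C^1$, and its zero set is $E$.

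In both cases $f'=0$ on $S$, so $D(u)=\{0\}$ for $u\in S$ by Theorem 3.1. The relation $u\in P_S(x)$ forces $u=x$, so (P$_\eta$) holds for every $\eta$.

On the other hand, $f'$ is continuous and $f'(0)=0$. For each $\theta>0$, it follows that $f\le\theta d_S$ near $0$. Since $0$ is a boundary point of $S$, it is not a weak sharp minimum. ∎

**Corollary 5.1** *Consider the following assertion: for every problem* (OP) *whose data are subsmooth at $\bar x$, with $f$ and $\Phi$ finite near $\bar x$, the point $\bar x$ is a weak sharp minimum if and only if* (P$_\eta$) *holds for some $\eta>0$.*

(a) *The assertion holds for some equivalent norm on $X$ if and only if $X$ is reflexive.*

(b) *It holds for every equivalent norm on $X$ if and only if $X$ is finite dimensional.*

*Proof* Every reflexive space has an equivalent locally uniformly convex norm [9], and such a norm is Kadec–Klee. In finite dimensions every norm is Kadec–Klee. Now combine Theorems 5.1 and 5.2. ∎

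We do not determine exactly which norms on a reflexive space satisfy this assertion.

## References

1. Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Am. Math. Soc. **357**, 1275–1301 (2005)
2. Borwein, J.M.: Proximality and Chebyshev sets. Optim. Lett. **1**, 21–32 (2007)
3. Borwein, J.M., Fitzpatrick, S.: Existence of nearest points in Banach spaces. Can. J. Math. **41**, 702–720 (1989)
4. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
5. Caro, S., Hantoute, A.: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821 (2026)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Correa, R., Hantoute, A., López, M.A.: Towards supremum-sum subdifferential calculus free of qualification conditions. SIAM J. Optim. **26**, 2219–2234 (2016)
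8. Correa, R., Hantoute, A., López, M.A.: Valadier-like formulas for the supremum function I. arXiv:1707.03782 (2017)
9. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
10. Hantoute, A., López, M.A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J. Optim. **19**, 863–882 (2008)
11. Huang, L., He, Q., Wei, Z.: BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity. arXiv:1502.06317 (2015)
12. Jules, F., Lassonde, M.: Subdifferential estimate of the directional derivative, optimality criterion and separation principles. Optimization **62**, 1267–1288 (2013)
13. Konjagin, S.V.: On approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces. Soviet Math. Dokl. **21**, 418–422 (1980)
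14. Lau, K.-S.: Almost Chebyshev subsets in reflexive Banach spaces. Indiana Univ. Math. J. **27**, 791–795 (1978)
15. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
16. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**, 406–431 (2013)
17. Ngai, H.V., Luc, D.T., Théra, M.: Approximate convex functions. J. Nonlinear Convex Anal. **1**, 155–176 (2000)
18. Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. SIAM J. Optim. **29**, 1714–1743 (2019)
19. Pérez-Aros, P.: Formulae for the conjugate and the subdifferential of the supremum function. J. Optim. Theory Appl. **180**, 397–427 (2019)
20. Thibault, L.: Unilateral Variational Analysis in Banach Spaces. World Scientific, Singapore (2023)
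21. Valadier, M.: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes. C. R. Acad. Sci. Paris Sér. A **268**, 39–42 (1969)
22. Wei, Z., Théra, M., Yao, J.-C.: Primal characterizations of error bounds for composite-convex inequalities. arXiv:2210.00307 (2022)
23. Wei, Z., Théra, M., Yao, J.-C.: On error bounds of inequalities in Asplund spaces. arXiv:2311.09884 (2023)
24. Zagrodny, D.: Approximate mean value theorem for upper subderivatives. Nonlinear Anal. **12**, 1413–1428 (1988)
25. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)
26. Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in Banach spaces. SIAM J. Optim. **19**, 62–76 (2008)
27. Zheng, X.Y., Ng, K.F.: Subsmooth semi-infinite and infinite optimization problems. Math. Program. **134**, 365–393 (2012)
28. Zhou, J., Mordukhovich, B.S., Xiu, N.: Complete characterizations of local weak sharp minima with applications to semi-infinite optimization and complementarity. Nonlinear Anal. **75**, 1700–1718 (2012)
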